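\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\Hmin}{\mathbf{H}_{\min}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\unif}{unif}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Ext}{Ext}

\title{From Leftover Hashing to Explicit Uncertainty Relations\\
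and Efficient Information Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of bases satisfies a metric uncertainty relation if, whatever the state, a fixed part of the measurement outcome is $\e$-close to uniform on average over the basis. Fawzi, Hayden and Sen constructed small explicit families of this kind and derived from them the first efficient strong information locking schemes. Their proof rests on a strong permutation extractor, obtained by reworking the recursive construction of Guruswami, Umans and Vadhan.

We give a short proof of their theorem that imports no extractor, condenser or code. For constant $\delta\in(0,1)$ and $n\ge C_\delta\log(2/\e)$, we construct $(n/\e)^{O_\delta(1)}$ bases of $n$ qubits for which $(1-\delta)n/4$ bits of the outcome are $\e$-close to uniform on average. Each basis is given by one layer of Hadamard gates and a permutation with circuits of size $O_\delta(n\polylog n)$. The analysis needs only Hoeffding's inequality and the leftover hash lemma for polynomials in two variables. Iteration covers all but $O(\log(2/\e))$ of the qubits with $(n/\e)^{O(\log n)}$ bases. We also prove their existence theorem by a single union bound: $\lceil 100/\e^2\rceil$ random bases suffice when a subsystem of dimension at least $9/\e^2$ is ignored.
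\end{abstract}

\section{Introduction}

No quantum state gives predictable outcomes in all bases. For instance, if $n$ qubits are measured either in the computational basis or in the Hadamard basis, the two outcome entropies add up to at least $n$ \cite{MU88}. This has a cryptographic consequence called \emph{information locking} \cite{DHLST04}. When a uniform $n$-bit message is written in one of these two bases, chosen by a secret bit, a measurement made without that bit recovers at most $n/2$ bits of information. With a few more bases, drawn at random, almost the whole message can be locked \cite{HLSW04}. Random bases, however, cannot be implemented efficiently.

Fawzi, Hayden and Sen \cite{FHS13} removed this obstacle. They introduced \emph{metric uncertainty relations}, which ask that part of the outcome be nearly uniform in total variation distance, and showed that these relations yield locking schemes. Their main theorem is an explicit construction with almost linear circuit size. It has a key optimized form and a message length optimized form \cite[Theorems 2.15 and 2.16]{FHS13}, and it is accompanied by an existence theorem with better parameters \cite[Theorem 2.5]{FHS13}.

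Their construction follows Indyk \cite{Ind07}: nearly unbiased bases create min-entropy, and an extractor turns it into uniform bits. Most of the work lies in the second step, where the extractor has to be strong, to have a seed of $O(\log(n/\e))$ bits, and to extend to a permutation that is quickly computable in both directions. Such an extractor is built in \cite[Appendix C]{FHS13} by starting from the Reed--Solomon condenser theorem of \cite{GUV09} and carrying the permutation property through the recursion of that paper.

\subsection{Our results}

We prove both forms of the explicit theorem (Theorems \ref{thm:key} and \ref{thm:length}) and the existence theorem (Theorem \ref{thm:existence}), with parameters at least as good as those of \cite{FHS13}; see Table \ref{tbl:comparison}. The contribution is the proofs. The explicit construction comes from four observations.

\begin{enumerate}
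\item \emph{The bases need no code.} It is enough that most pairs of bases be nearly unbiased. A short random string, repeated periodically, can therefore select the Hadamard gates.
\item \emph{An extractor with a long seed is easy.} Read $w$ bits as a polynomial in two variables and evaluate it on part of a random grid. The leftover hash lemma shows directly that this extracts almost all the entropy of a source of constant entropy rate. The seed has about $\sqrt{w\log(w/\e)}$ bits.
\item \emph{The measurement supplies the long seed.} Every block of qubits produces entropy of its own. The same extractor, applied along a few small blocks, stretches a short key to the required length.
\item \emph{The extractor need not be a permutation.} A block keeps its entropy when we condition on another block with an independent key. So the bits extracted from the first can be added modulo two to the second, and this operation is its own inverse.
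\end{enumerate}

For the existence theorem, we write the total variation distance as a maximum over tests. Each test gives a quadratic form in the state, which is controlled by a Chernoff bound and a net of constant radius. Concentration of measure on spheres is not needed.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l||c|c|}
\hline
 & \cite{FHS13} & This paper\\ \hline\hline
Existence: number of bases & $1152\,\e^{-2}\ln(9/\e)$ & $100\,\e^{-2}$\\ \hline
Key optimized: key length & $O_\delta(\log(n/\e))$ & $O_\delta(\log(n/\e))$\\
Key optimized: uniform bits & $(1-\delta)n/4-O(1)$ & $(1-\delta)n/4-O(1)$\\ \hline
Length optimized: key length & $O(\log n\log(n/\e))$ & $O(\log n\log(n/\e))$\\
Length optimized: ignored bits & $O(\log\log n+\log(1/\e))$ & $O(\log(2/\e))$\\ \hline
Size of the explicit circuits & $O(n\polylog(n/\e))$ & $O(n\polylog n)$\\ \hline
\end{tabular}
\caption{Parameters of $\e$-metric uncertainty relations. In the first row the ignored system has dimension at least $9/\e^2$. The other rows concern $n$ qubits, constant $\delta$, and $\e>2^{-c'n}$ for a small constant $c'$. The key length is the logarithm of the number of bases.}
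\label{tbl:comparison}
\end{table}

\subsection{Related work}

We keep the overall plan of \cite{Ind07,FHS13}: Hadamard gates, then extraction, then iteration on the remaining qubits. Lemma \ref{lem:hadamard} is an averaged version of \cite[Lemma 2.12]{FHS13}, which goes back to \cite{Ind07}. The other account of the explicit theorem that we know, in Fawzi's thesis \cite{Faw12}, also uses permutation extractors. Even without the permutation property, the known extractors with seed length $O(\log(n/\e))$ and almost linear running time combine several components; see Doron and Ribeiro \cite{DR24}.

On the classical side, the closest work is that of Cheng and Wu \cite{CW26} on quantum-proof extractors, and we borrow two ideas from their presentation. The first is to analyze hashed values of a polynomial by revealing its restrictions and applying leftover hashing. This descends from \cite{NW94,Tre01,RRV02}. They use multilinear polynomials and weak designs, whereas for us two variables and a regular bipartite graph suffice, which also makes fast evaluation immediate. The second is to grow a seed along blocks of geometrically varying lengths that share their randomness, a form of block-source extraction \cite{CG88,NZ96}. They create the blocks with samplers, whereas ours are fixed sets of qubits. Adding a function of one register to another is the familiar Feistel step \cite{Fei73}.

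Adamczak \cite{Ada17} was the first to remove the factor $\ln(9/\e)$ from the existence theorem. His proof uses Talagrand's majorizing measure theorem and gives, with unspecified constants, a stronger conclusion in Hellinger distance that we do not claim. Aubrun \cite{Aub09} used a net of constant radius to remove a logarithm in the related problem of randomizing channels.

\subsection{Notation and basic facts}
\label{sec:notation}

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is the binary logarithm.

\subsubsection{Probability}
The total variation distance is $\Delta(p,q)=\max_S\,(p(S)-q(S))$, and the min-entropy is $\Hmin(X)=-\log\max_x\pr{X=x}$. We say that a random string $R$ is \emph{$\eta$-uniform given $W$} if the law of $(W,R)$ is within distance $\eta$ of that of $(W,R')$, where $R'$ is uniform and independent of $W$. This property survives adding a function of $W$ to $R$ modulo two, and it survives replacing $W$ by a function of $W$. The triangle inequality gives the \emph{hybrid rule}: if each $R_i$ is $\eta_i$-uniform given $(W,R_1,\dots,R_{i-1})$, then $(R_1,R_2,\dots)$ is $(\sum_i\eta_i)$-uniform given $W$.

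We use the following standard form of the leftover hash lemma \cite{ILL89}. Its short proof is recalled in Appendix \ref{sec:app-hash}.

\begin{lemma}[Leftover hashing]
\label{lem:hash}
Let $\Hmin(X)\ge\kappa$ and let $Z$ be an $r$-bit random string. Let $h$ be a random function with values in $\{0,1\}^b$, independent of $(X,Z)$, such that $\pr{h(x)=h(x')}\le2^{-b}+\gamma$ for all $x\ne x'$. Then $h(X)$ is $\frac12\sqrt{2^b(2^{r-\kappa}+\gamma)}$-uniform given $(h,Z)$.
\end{lemma}

\subsubsection{Quantum mechanics}
A system $A$ has dimension $d_A$ and a fixed computational basis. For a state $\rho$ on $AB$, we let $p^A_\rho(a)=\tr[(\proj a\otimes\id)\rho]$. The Hadamard gate is $H$, and $H^j=H^{j_1}\otimes\dots\otimes H^{j_\ell}$ for $j\in\{0,1\}^\ell$. The entries of $H^jH^{j'}$ have modulus at most $2^{-d_H(j,j')/2}$, where $d_H$ is the Hamming distance. As in \cite{FHS13}, circuits may use ancillas that start and end in the state $\ket0$.

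\subsubsection{Arithmetic}
Three textbook facts are used, only to bound the cost of the circuits. An irreducible polynomial of degree $\ell$ over $\FF_2$ can be found deterministically in time polynomial in $\ell$ \cite{Sho90}. Given one, addition and multiplication in $\FF_{2^\ell}$ have circuits of size $O(\ell\polylog\ell)$. A univariate polynomial of degree less than $N$ can be evaluated at $N$ points with $O(N\polylog N)$ additions and multiplications. For the last two facts see \cite[Chapters 8--10]{GG99}.

\section{Uncertainty relations}

\paragraph{Outline of the section.}
Section \ref{sec:metric} recalls the definition. Random bases are treated in Section \ref{sec:existence} and explicit bases in Section \ref{sec:explicit}. These two parts can be read independently.

\subsection{Metric uncertainty relations}
\label{sec:metric}

\begin{definition}[Metric uncertainty relation \cite{FHS13}]
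Unitaries $U_0,\dots,U_{t-1}$ on $AB$ satisfy an \emph{$\e$-metric uncertainty relation on $A$} if every state $\rho$ on $AB$ obeys
\begin{equation}
\label{eq:ur}
\frac1t\sum_{k\in[t]}\Delta\Big(p^A_{U_k\rho U_k^\dagger},\unif([d_A])\Big)\le\e .
\end{equation}
\end{definition}

We call $k$ the key. Inequality \eqref{eq:ur} says that, when the key is uniform, the outcome on $A$ is $\e$-uniform given the key. By convexity it is enough to check pure states. The relation remains true if part of $A$ is moved to $B$.

\subsection{Metric uncertainty relations: existence}
\label{sec:existence}

\begin{theorem}[Random bases]
\label{thm:existence}
Let $\e\in(0,1)$, $d_B\ge9/\e^2$, $d=d_Ad_B$ and $t\ge100/\e^2$. Independent Haar unitaries $U_0,\dots,U_{t-1}$ on $AB$ satisfy an $\e$-metric uncertainty relation on $A$, except with probability at most $e^{-\e^2td/150}<1/2$.

If also $\gamma\in(0,1)$ and $4t^2d^2\exp(-d^{1-\gamma})<1/2$, then with positive probability they satisfy the relation and are $\gamma$-approximately mutually unbiased: $|\bra xU_k^\dagger U_{k'}\ket y|\le d^{-\gamma/2}$ for all $x,y$ and $k\ne k'$.
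\end{theorem}

\begin{proof}
For a tuple $S=(S_0,\dots,S_{t-1})$ of subsets of $[d_A]$, let
\[
G_S=\frac1t\sum_{k}\Big(U_k^\dagger\Big(\sum_{a\in S_k}\proj a\otimes\id\Big)U_k-\frac{|S_k|}{d_A}\,\id\Big).
\]
The left side of \eqref{eq:ur} is $\max_S\tr[G_S\rho]$, so we want $\|G_S\|\le\e$ for all $S$. By the usual volume argument, the unit sphere of $AB$ has a $1/8$-net $\mathcal N$ with at most $17^{2d}$ points. As $G_S$ is Hermitian, $\|G_S\|\le\max_{\varphi\in\mathcal N}|\bra\varphi G_S\ket\varphi|+\frac14\|G_S\|$. Complementing every $S_k$ changes the sign of $G_S$. It therefore suffices to have $\bra\varphi G_S\ket\varphi\le3\e/4$ for all $S$ and all $\varphi\in\mathcal N$.

Fix $S$ and $\varphi$. Each $U_k\ket\varphi$ is distributed as $g/\|g\|$ for a standard complex Gaussian vector $g$. Here $\|g\|^2$ has mean $d$ and is independent of $g/\|g\|$. If $\Pi$ is a projector of rank $r$ and $0\le\lambda\le1/2$, Jensen's inequality in the variable $\|g\|^2$ gives
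\[
\E\,e^{\lambda d\|\Pi g\|^2/\|g\|^2}\le\E\,e^{\lambda\|\Pi g\|^2}=(1-\lambda)^{-r}\le e^{\lambda r+\lambda^2d}.
\]
Taking $r=|S_k|d_B$ and multiplying over $k$, we get $\E\,e^{\lambda td\bra\varphi G_S\ket\varphi}\le e^{\lambda^2td}$. With $\lambda=3\e/8$, Markov's inequality yields $\pr{\bra\varphi G_S\ket\varphi>3\e/4}\le e^{-9\e^2td/64}$. The total failure probability is thus at most
\[
2^{td_A}\,17^{2d}\,e^{-9\e^2td/64}\le\exp\Big(-\e^2td\Big(\frac9{64}-\frac{\ln2}9-\frac{\ln17}{50}\Big)\Big)\le e^{-\e^2td/150}.
\]
This is below $1/2$ because $\e^2td\ge900$.

For $k\ne k'$ the matrix $U_k^\dagger U_{k'}$ is Haar distributed. The squared modulus of a given entry exceeds $d^{-\gamma}$ with probability $(1-d^{-\gamma})^{d-1}\le e\cdot\exp(-d^{1-\gamma})$. Summing over at most $t^2d^2$ entries gives less than $e/8<1/2$.
\end{proof}

\subsection{Metric uncertainty relations: explicit construction}
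\label{sec:explicit}

We first study one block of $w=M^2\ell$ qubits, where $M\ge1$ and $\ell\ge2$ is even. To \emph{measure the block with key} $j\in\{0,1\}^\ell$ is to apply $V_j=(H^j)^{\otimes M^2}$ and then measure in the computational basis. With a random key, the outcome has min-entropy close to $w/4$, up to a small error.

\begin{lemma}[Periodic Hadamard gates]
\label{lem:hadamard}
Let $\theta\in(0,1/4)$. Measure a block in an arbitrary state $\rho$ with a uniform key $J$, and let $X$ be the outcome. There is a randomized function $X'$ of $(J,X)$ such that $\pr{X'\ne X}\le2\cdot2^{-\theta^2\ell}$ and $\Hmin(X'\mid J=j)\ge(1/4-\theta)w$ for every $j$.
\end{lemma}

\begin{proof}
Put $K=2^{(1/4-\theta)w+1}$ and $S_j=\{x:\pr{X=x\mid J=j}>1/K\}$, so that $|S_j|\le K$. Let $X'=X$ if $X\notin S_J$, and let $X'$ be a fresh uniform string otherwise. Then $\pr{X'=x\mid J=j}\le1/K+2^{-w}\le2/K$, which is the entropy bound.

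Consider the projectors $Q_j=\sum_{x\in S_j}V_j\proj xV_j$ and their average $Q$. We have $\pr{X\in S_J}=\tr[Q\rho]\le\|Q\|$. The norm of $Q_jQ_{j'}$ is that of the $S_j\times S_{j'}$ submatrix of $V_jV_{j'}$, hence at most $K2^{-M^2d_H(j,j')/2}$. This is at most $2^{1-\theta w/2}$ when $d_H(j,j')\ge(1/2-\theta)\ell$. By Hoeffding's inequality, the remaining pairs $(j,j')$ form a fraction at most $e^{-2\theta^2\ell}$. Therefore
\[
\|Q\|^2=\|Q^2\|\le\E_{j,j'}\|Q_jQ_{j'}\|\le2^{1-\theta w/2}+e^{-2\theta^2\ell}\le3\cdot2^{-2\theta^2\ell}.\qedhere
\]
\end{proof}

Next comes the extractor. Let $\FF=\FF_{2^\ell}$ and let $\pi:\FF\to\{0,1\}^{\ell/2}$ keep the first half of the coordinates over $\FF_2$. Read $x\in\{0,1\}^w$ as the $M^2$ coefficients of a polynomial $f_x$ over $\FF$ in two variables, of degree less than $M$ in each. For integers $1\le D\le v$, take the $D$-regular bipartite graph on two copies of $\ZZ_v$ in which $(a,c)$ is an edge when $c-a\in[D]$. A seed $\sigma$ assigns elements $s_a,\alpha_a\in\FF$ to each left vertex and $\beta_c\in\FF$ to each right vertex. Define
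\begin{equation}
\label{eq:ext}
\Ext_{M,v,D}(x,\sigma)=\Big(\pi\big(s_a\,f_x(\alpha_a,\beta_c)\big)\Big)_{(a,c)\text{ an edge}} .
\end{equation}
The seed has $3v\ell$ bits and the output has $m=vD\ell/2$ bits, which is $D/6$ times as many.

\begin{lemma}[Evaluation on a random grid]
\label{lem:grid}
Let $X$ be a $w$-bit random string and $Z$ an $r$-bit random string, with $\Hmin(X)\ge r+m+2DM\ell$. If $\sigma$ is uniform and independent of $(X,Z)$, then $\Ext_{M,v,D}(X,\sigma)$ is $w^22^{-\ell/4}$-uniform given $(Z,\sigma)$.
\end{lemma}

\begin{proof}
Fix an edge $(a,c)$, and fix all of the seed except $s_a,\alpha_a,\beta_c$. These three elements define the random function $h(x)=\pi(s_af_x(\alpha_a,\beta_c))$. For $x\ne x'$, the polynomial $f_x-f_{x'}$ vanishes at $(\alpha_a,\beta_c)$ with probability at most $\gamma=(2M-2)2^{-\ell}$. When it does not, its value times $s_a$ is uniform. So $\pr{h(x)=h(x')}\le2^{-\ell/2}+\gamma$.

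Let $Z'$ consist of $Z$ together with
\begin{itemize}
\item the outputs on the edges that share no endpoint with $(a,c)$;
\item the polynomials $f_X(\,\cdot\,,\beta_{c'})$ for the $D-1$ other edges $(a,c')$;
\item the polynomials $f_X(\alpha_{a'},\,\cdot\,)$ for the $D-1$ other edges $(a',c)$.
\end{itemize}
Then $Z'$ is a function of $(X,Z)$ alone, and it has at most $r+m+2(D-1)M\ell\le\Hmin(X)-\ell$ bits. Lemma \ref{lem:hash} shows that $h(X)$ is uniform given $(s_a,\alpha_a,\beta_c,Z')$ up to an error
\[
\tfrac12\sqrt{2^{\ell/2}(2^{-\ell}+\gamma)}\le\sqrt M\,2^{-\ell/4}.
\]
These data determine the outputs on all the other edges. Averaging over the fixed part of the seed, we see that each output is $\sqrt M2^{-\ell/4}$-uniform given $Z$, $\sigma$ and the other outputs. Now apply the hybrid rule to the $vD\le m\le w$ edges.
\end{proof}

Applying Lemma \ref{lem:grid} to the string $X'$ of Lemma \ref{lem:hadamard}, for each value of $J$, and adding the two errors gives all that we need to know about one block.

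\begin{corollary}[One block]
\label{cor:block}
Let $\theta,J,X$ be as in Lemma \ref{lem:hadamard}. Let $Z$ be an $r$-bit string arbitrarily correlated with $(J,X)$, and let $\sigma$ be uniform and independent of $(J,X,Z)$. If
\begin{equation}
\label{eq:budget}
r+m+2DM\ell\le(1/4-\theta)w,
\end{equation}
then $\Ext_{M,v,D}(X,\sigma)$ is $3w^22^{-\theta^2\ell}$-uniform given $(J,Z,\sigma)$.
\end{corollary}

The construction uses a constant number of large blocks, each with its own key, and a shrinking sequence of small blocks, whose job is to produce a seed for the large ones. The small blocks can share one key because each is much longer than all its successors together, so that the successors can play the role of $Z$.

\begin{theorem}[Explicit bases with a short key]
\label{thm:key}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\e\in(0,1)$ and $n\ge C\log(2/\e)$. There are $t\le(n/\e)^C$ unitaries $U_k$ on $n$ qubits, with $t$ a power of two, that satisfy an $\e$-metric uncertainty relation on the first $\lceil(1-\delta)n/4\rceil$ qubits.

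Each $U_k$ consists of Hadamard gates, each switched on by one bit of $k$, followed by a permutation $P_k$ of the computational basis. Both $P_k$ and $P_k^{-1}$ are computed by classical or quantum circuits of size $O_\delta(n\polylog n)$ that take $k$ as an input. These circuits can be constructed in deterministic polynomial time.
\end{theorem}

\begin{remark}
The statement in \cite[Theorem 2.15]{FHS13} allows every $n$, assumes $\e>2^{-c'n}$ and asks for $(1-\delta)n/4-O(1)$ qubits. It follows with $c'=1/(2C)$. Indeed, our hypothesis then holds for $n\ge2C$, and for smaller $n$ one takes $A$ empty.
\end{remark}

\begin{proof}
\emph{Parameters.} Fix an integer $L\ge\max(20,14/\delta)$ and put $\theta=1/L$. Let $\ell$ be the least even integer with $\ell\ge L^2\log(3n^3/\e)$. The error in Corollary \ref{cor:block} is then at most $\eta=\e/n$ for any block of at most $n$ qubits. Let $M=\lfloor\sqrt{n/((L+2)\ell)}\rfloor$ and $w=M^2\ell$. By taking $C$ large, we may assume that $M$ exceeds any given function of $L$.

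For the large blocks we use $\Ext=\Ext_{M,v,D}$ with
\[
D=\lfloor M/L\rfloor,\qquad v=\big\lfloor2(1/4-3\theta)M^2/D\big\rfloor,\qquad m=vD\ell/2 .
\]
Condition \eqref{eq:budget} holds with $r=0$, and $\max(D,384)<v\le LM$ for large $M$. As $M\to\infty$, the ratio $Lm/n$ tends to $\frac14\big(1-\frac{14}{L+2}\big)>\frac{1-\delta}4$. So $Lm\ge(1-\delta)n/4$ for large $M$.

For the small blocks we put
\[
M_i=\lfloor M/4^i\rfloor,\qquad w_i=M_i^2\ell,\qquad v_i=6\cdot64^i,\qquad \Ext_i=\Ext_{M_i,v_i,384}.
\]
The output of $\Ext_i$ has $192v_i\ell=3v_{i+1}\ell$ bits, exactly the seed length of $\Ext_{i+1}$. Let $T\ge1$ be least with $v_{T+1}\ge v$. For $1\le i\le T$ we have $v_i\le LM$, hence $M_i\ge\lfloor M^{2/3}L^{-1/3}\rfloor$. Also $r_i:=w_{i+1}+\dots+w_T\le w_i/15$. Thus $\Ext_i$ satisfies \eqref{eq:budget} with $r=r_i$, because for large $M$
\[
\frac{r_i+192v_i\ell+768M_i\ell}{w_i}\le\frac1{15}+\frac{192LM}{M_i^2}+\frac{768}{M_i}\le\frac15\le\frac14-\theta .
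\]

\emph{Construction.} Choose disjoint large blocks $0,\dots,L$ of $w$ qubits each and small blocks $1,\dots,T$ of $w_1,\dots,w_T$ qubits. They occupy at most $(L+2)w\le n$ qubits. The key consists of $\ell$-bit strings $J=(J_0,\dots,J_L)$ and a seed $\sigma_0$ for $\Ext_1$. Its length is $(L+1+3v_1)\ell=O_\delta(\log(n/\e))$.

First apply the periodic Hadamard gates, with key $J_i$ on large block $i$ for $1\le i\le L$, and with key $J_0$ on every small block. Then apply the following permutation, where $X_i$ and $Y_i$ denote the contents of the large and small blocks. Set
\[
\sigma_i=\Ext_i(Y_i,\sigma_{i-1})\qquad(i=1,\dots,T),
\]
and let $\sigma$ be the first $3v\ell$ bits of $\sigma_T$. For $i=1,\dots,L$ in this order, overwrite the first $m$ bits of $X_{i-1}$ with
\begin{equation}
\label{eq:xor}
R_i=(\text{first $m$ bits of }X_{i-1})\oplus\Ext(X_i,\sigma).
\end{equation}
Finally move $R_1,\dots,R_L$ to the front. Each step \eqref{eq:xor} leaves $X_i$ and the small blocks untouched, so it is an involution and the whole map is a permutation. Note that step $i$ reads only bits that earlier steps have not changed.

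\emph{Uniformity.} Fix the input state and take the key uniform. We may measure before applying the permutation, so $X=(X_0,\dots,X_L)$ and $Y_1,\dots,Y_T$ become random variables. Measurements of disjoint blocks commute. Hence, if we condition on the keys and outcomes of some blocks, any block whose key is not among these is left in a fixed state, and its key is still uniform.

Let $W_i=(J,X,Y_{i+1},\dots,Y_T)$. Condition on $J_1,\dots,J_L$ and $X$, and apply Corollary \ref{cor:block} to small block $i$ with $Z=(Y_{i+1},\dots,Y_T)$. This shows that for an independent uniform seed $\tau$,
\begin{equation}
\label{eq:step}
\Ext_i(Y_i,\tau)\text{ is $\eta$-uniform given }(\tau,W_i).
\end{equation}
It follows by induction that $\sigma_i$ is $i\eta$-uniform given $(\sigma_0,W_i)$. The case $i=1$ is \eqref{eq:step} with $\tau=\sigma_0$. For $i>1$, the induction hypothesis lets us replace $\sigma_{i-1}$, at cost $(i-1)\eta$, by a uniform $\tau$ independent of $(\sigma_0,Y_i,W_i)$, and then \eqref{eq:step} applies.

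At cost $T\eta$ we may therefore assume that $\sigma$ is uniform and independent of $(\sigma_0,J,X)$. Now condition on $X_0,\dots,X_{i-1}$ and on all of the key except $J_i$, and apply Corollary \ref{cor:block} to large block $i$ with $r=0$. We find that $\Ext(X_i,\sigma)$, and hence $R_i$, is $\eta$-uniform given $(\sigma_0,J,\sigma,X_0,\dots,X_{i-1})$. These variables determine $R_1,\dots,R_{i-1}$, so the hybrid rule applies. In the actual experiment, $(R_1,\dots,R_L)$ is thus $(T+L)\eta$-uniform given the key. There are at most $n$ blocks, so $(T+L)\eta\le\e$.

\emph{Circuit size.} There are $O_\delta(\log n)$ calls to \eqref{eq:ext}, each with degrees less than $M$ and a grid of side at most $LM$. Evaluate the polynomial on the whole grid, one variable at a time. This takes $O_\delta(M)$ univariate multipoint evaluations of size $O_\delta(M)$, hence $O_\delta(M^2\ell\polylog n)=O_\delta(n\polylog n)$ gates. To perform \eqref{eq:xor} reversibly, compute $\Ext(X_i,\sigma)$ in ancillas, add it to $X_{i-1}$ and undo the computation. The only precomputed object is the irreducible polynomial that defines $\FF$.
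\end{proof}

To enlarge $A$, we repeat the construction on the qubits that are left over, as is done in \cite{FHS13}.

\begin{theorem}[Explicit bases for almost all the qubits]
\label{thm:length}
There is a constant $C'$ such that for all $n\ge2$ and $\e\in(0,1)$, there are $t\le(n/\e)^{C'\log n}$ unitaries $U_k$ on $n$ qubits, with $t$ a power of two, that satisfy an $\e$-metric uncertainty relation on all but at most the last $C'\log(2/\e)$ qubits. The map $\ket k\ket\psi\mapsto\ket kU_k\ket\psi$ has a circuit of size $O(n\polylog n)$ that can be constructed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Start with $n_1=n$ qubits. As long as $n_i>C'\log(2/\e)$ qubits remain, apply Theorem \ref{thm:key} to them with $\delta=1/2$, error $\e/n_i$ and a fresh key, and set aside the first $\lceil n_i/8\rceil$ of them. For large $C'$, the hypothesis $n_i\ge C\log(2n_i/\e)$ holds and $n_i\ge8$. Since $n_{i+1}\le7n_i/8$, there are $O(\log n)$ rounds and $\sum_i1/n_i\le1$, the sum being over the rounds. Each round uses $O(\log(n/\e))$ key bits and $O(n\polylog n)$ gates.

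Qubits that have been set aside can be measured at once. Given the earlier keys and outcomes, round $i$ acts on a fixed state with a uniform key, and later keys play no role in it. Its outcome is therefore $(\e/n_i)$-uniform given all the keys and the earlier outcomes. The hybrid rule finishes the proof.
\end{proof}

\section{Locking classical information in quantum states}

For completeness we recall how \cite[Section 3]{FHS13} passes from uncertainty relations to locking. An encoding $\mathcal E(x,k)$ of messages into states is \emph{$\e$-locking} if two conditions hold. First, $x$ can be recovered perfectly given $k$. Second, if the message $X$ and the key $K$ are uniform and independent, then conditioned on any outcome of any measurement of $\mathcal E(X,K)$, the law of $X$ is within $\e$ of uniform. The definition concerns an adversary who measures without the key; it says nothing about one who stores the state.

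\begin{corollary}[Locking schemes]
Let $\delta>0$ be constant, $n\ge2$ and $\e\in(0,1)$. There are $\e$-locking schemes for $n$-bit messages with
\begin{enumerate}
\item a key of $2\log(1/\e)+O(1)$ bits and a ciphertext of $n+2\log(1/\e)+O(1)$ qubits;
\item a key of $O_\delta(\log(n/\e))$ bits and a ciphertext of $(4+\delta)n+O_\delta(\log(2/\e))$ qubits;
\item a key of $O(\log n\log(n/\e))$ bits and a ciphertext of $n$ qubits.
\end{enumerate}
The last two have explicit encoding and decoding circuits of size almost linear in the length of the ciphertext. In the second, the only quantum operations are Hadamard gates and preparations and measurements in the computational basis.
\end{corollary}

\begin{proof}
Given unitaries satisfying \eqref{eq:ur}, set $\mathcal E(x,k)=U_k^\dagger(\proj x\otimes\id/d_B)U_k$. Applying $U_k$ and measuring $A$ recovers $x$. If an outcome has measurement operator $F\ne0$ and $\rho=F/\tr F$, Bayes' rule gives the conditional law $\frac1t\sum_kp^A_{U_k\rho U_k^\dagger}$ for $X$. By \eqref{eq:ur} it is within $\e$ of uniform.

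The first scheme now comes from Theorem \ref{thm:existence}. The second comes from Theorem \ref{thm:key} with $\delta/(4+\delta)$ in place of $\delta$; the permutation is computed classically, before the preparation and after the measurement. For the third, use Theorem \ref{thm:length} and fill $B$ with the remaining $O(\log(2/\e))$ message bits, masked by as many extra key bits.
\end{proof}

\section{Conclusion}

Explicit metric uncertainty relations do not require an optimal extractor for general weak sources. Measuring in random bases produces entropy in every block of qubits, and for such a source leftover hashing is enough, even with a logarithmic key and almost linear circuits. Our argument does not close the gap between the two kinds of construction. To make all but $O(\log(2/\e))$ bits uniform it spends $O(\log n\log(n/\e))$ bits of key, while random bases need only $2\log(1/\e)+O(1)$.

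\appendix

\section{Leftover hashing}
\label{sec:app-hash}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Let $\mu_{h,z}$ be the law of $h(X)$ for fixed $h$, conditioned on $Z=z$. By the Cauchy--Schwarz inequality, $4\Delta(\mu_{h,z},\unif)^2\le2^b\sum_y\mu_{h,z}(y)^2-1$. Two independent samples of $X$ conditioned on $Z=z$ coincide with probability at most $2^{-\kappa}/\pr{Z=z}$. Hence
\[
\E_h\sum_y\mu_{h,z}(y)^2\le\frac{2^{-\kappa}}{\pr{Z=z}}+2^{-b}+\gamma .
\]
Averaging over the at most $2^r$ values of $Z$ gives $4\,\E\,\Delta(\mu_{h,Z},\unif)^2\le2^b(2^{r-\kappa}+\gamma)$, and Jensen's inequality completes the proof.
\end{proof}

\end{document}
```

The bibliography block just above `\end{document}` is malformed. Replace it with this one:

```latex
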